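# Policy Improvement without a Remainder: Exact Realization of Even-Order Interaction Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gain of a policy update is a finite sum of interactions among decisions, and recent work trains multi-agent orchestrators on the first two orders of this sum. The omitted orders are treated as an error to be bounded. We ask instead when the truncated sum is the exact gain of some *other* policy, and we answer this at every order. Call the variation of an update the largest Euclidean norm of its likelihood-ratio changes along a trajectory. At an even order $r$, if the variation is at most an explicit constant $\kappa_r$, a policy computed online from $r$ running sums **gains exactly the truncated objective, for every horizon, every set of workers and every reward**. The constants are **sharp** and satisfy $1=\kappa_2>\kappa_4>\cdots\to0.2784\ldots$. At an odd order, **no positive variation bound suffices**, even for a fixed fraction of the objective. The proof rests on a sharp Bonferroni inequality for variables of both signs. We also determine the long-horizon step sizes at which ratio-bounded updates are realizable. Finally, from the first- and second-order coefficients $\mu_1,\mu_2$ over $N$ decisions, we construct an update whose gain is exactly $(\mu_2+\sqrt{\mu_2^2+N\mu_1^2})/N$, and we show that no larger multiple of this value can be guaranteed.

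**Keywords:** multi-agent orchestration, policy improvement, interaction expansions, elementary symmetric polynomials, Bonferroni inequalities

## 1 Introduction

An orchestrator solves a task through a sequence of decisions about which worker to call and what that worker may read. Training changes all of these decisions at once, using trajectories of the current policy. The effect of the change is a product of many likelihood ratios, so practical methods optimize an approximation of that product.

Conservative policy iteration and trust-region methods keep the linear term and bound the rest (Kakade and Langford, 2002; Schulman et al., 2015). Work on long-horizon language-model training has tightened the bound (Li et al., 2025; Qi et al., 2026; Mao et al., 2026) or restored some of the dropped ratios (Yoon et al., 2026). Tang et al. (2020) introduced higher-order terms for discounted problems. Most recently, Liu and Xiong (2026) expanded the gain of an orchestrator exactly into interactions among its decisions. Their algorithm, IAPO, optimizes the single-decision and pairwise terms.

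These analyses all deploy the candidate that was scored. A remainder is then unavoidable, because the candidate's gain really contains the higher orders. On the Evidence threshold task of Liu and Xiong, the pairwise objective is $0.423$, the candidate gains $0.356$, and the remainder bound is $1.728$. It is natural to read $0.423$ as an overestimate. Yet it is the exact gain of a different policy, which is easy to write down. This raises the question we study: **when is a truncated interaction objective the gain of a policy?**

We show that the answer depends on the parity of the order, and we find the sharp thresholds. The question reduces to the sign of $1+e_1(x)+\dots+e_r(x)$, where $e_m$ is an elementary symmetric polynomial and $x$ lists the ratio changes along a trajectory.

Known inequalities do not determine this sign. The classical Bonferroni inequalities do so for $x\in[-1,0]^N$, but a policy update moves ratios in both directions. The inequalities for signed variables bound the sizes of the $e_m$ (Gopalan and Yehudayoff, 2014; Tao, 2023; Han and Niles-Weed, 2026). The even-degree positivity theorem of Hunter (1977) concerns complete symmetric polynomials. To our knowledge, the sharp inequality that we prove is new.

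The idea of reading a truncated expansion as a density, when it is nonnegative, is classical in statistics (Barton and Dennis, 1952; Bahadur, 1961). Bremner et al. (2017) sample from such an expansion one coordinate at a time. Our contributions are the following.

- **Sharp Trust Regions:** We find, at every order, the largest horizon-free variation bound under which the truncated objective is always an exact gain. It is zero at odd orders and largest at order two.
- **Sharp Step Sizes:** For the bounded updates of IAPO over $N$ decisions, the largest realizable step is of order $1/N$ at odd orders and $1/\sqrt N$ at even orders. We identify the constants, and we show that jointly trained agents need only a shared random seed.
- **Exact Improvement:** We replace the second-order improvement bound by an identity. At a first-order stationary point, our update gains an amount linear in the pair interaction, while the best step along the same direction may gain only a quadratic amount.

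## 2 Problem Formulation

We first recall the interaction expansion and then define realizability.

### 2.1 Orchestration MDP

A *problem* is a finite episodic MDP with $N$ decisions, together with a reference policy $\pi$. A trajectory is $\tau=(s_1,a_1,\dots,s_N,a_N)$, and each state $s_t$ determines all earlier states and actions. The return is a real function $G(\tau)$, and $J(\pi)=\mathbb E_\pi[G]$.

Frozen workers are part of the transition kernel, and the steps of trained workers count as decisions. Episodes that stop early are padded with single-action steps. The orchestration MDP of Liu and Xiong, with frozen workers and at most $K$ calls, has this form with $N=K+1$. A *trajectory of $\pi$* is one with positive probability under $\pi$.

### 2.2 Interaction Objectives

A *candidate* is a policy $\pi'$ that uses only actions in the support of $\pi$. Its ratio changes along a trajectory form a vector $x=(x_1,\dots,x_N)$:

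$$x_t=\frac{\pi'(a_t\mid s_t)}{\pi(a_t\mid s_t)}-1,\qquad \mathbb E_\pi[x_t\mid s_t]=0.$$

Let $e_m(x)=\sum_{t_1<\dots<t_m}x_{t_1}\cdots x_{t_m}$, with $e_0=1$. Importance sampling and $\prod_t(1+x_t)=\sum_me_m(x)$ give:

$$J(\pi')-J(\pi)=\sum_{m=1}^NJ^{(m)},\qquad J^{(m)}=\mathbb E_\pi[e_m(x)\,G].$$

These are the interactions of Liu and Xiong (2026, Theorem 3.2). Their advantage form differs from ours by a state-dependent baseline, which has no effect on the expectation. The *order-$r$ objective* is:

$$S_r=\sum_{m=1}^rJ^{(m)}=\mathbb E_\pi\big[(T_r(x)-1)\,G\big],\qquad T_r(x)=\sum_{m=0}^re_m(x).\tag{1}$$

Thus $S_1$ is the usual trust-region surrogate and $S_2$ is the objective of IAPO. The *variation* of a candidate is the maximum of $\|x\|=(\sum_tx_t^2)^{1/2}$ over trajectories of $\pi$.

**Bounded updates.** IAPO builds its candidates from a score $f(s,a)\in[-1,1]$ and a step $\eta\in[0,1]$:

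$$\pi'(a\mid s)=\pi(a\mid s)\big(1+\eta u(s,a)\big),\qquad u(s,a)=\tfrac12\Big(f(s,a)-\sum_{a'}\pi(a'\mid s)f(s,a')\Big).\tag{2}$$

Write $u_t=u(s_t,a_t)$ and $u=(u_1,\dots,u_N)$. Then $|u_t|\le1$, $\mathbb E_\pi[u_t^2\mid s_t]\le\frac14$, and $J^{(m)}=\eta^m\mu_m$ with $\mu_m=\mathbb E_\pi[e_m(u)G]$.

### 2.3 Realizability

Fix a problem, a candidate and real weights $w_1,\dots,w_r$. A policy $\tilde\pi$ *realizes* the objective $\sum_mw_mJ^{(m)}$ if:

$$J(\tilde\pi)-J(\pi)=\sum_{m=1}^rw_mJ^{(m)}\qquad\text{for every return }G.$$

The same policy must serve all returns. It therefore matches the predicted changes in task reward and in call cost simultaneously.

## 3 Exact Realization

We reduce realizability to a sign condition (Section 3.1) and decide that condition under a variation bound (Section 3.2) and under a step bound (Section 3.3). We then derive an update with no remainder and certify it (Section 3.4).

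### 3.1 A Density View of Truncation

Let $W(x)=1+\sum_{m=1}^rw_me_m(x)$, and define:

$$W_t=W(x_1,\dots,x_t),\qquad W_0=1,\qquad C_t=\sum_{m=1}^rw_m\,e_{m-1}(x_1,\dots,x_{t-1}).$$

**Proposition 3.1 (Realization dichotomy).** *Exactly one of the following holds.*

*(i) $W(x)\ge0$ on every trajectory of $\pi$. Then $\sum_mw_mJ^{(m)}$ is realized by:*

$$\tilde\pi(a\mid s_t)=\pi(a\mid s_t)+\frac{C_t}{W_{t-1}}\big(\pi'(a\mid s_t)-\pi(a\mid s_t)\big),\tag{3}$$

*where $\tilde\pi=\pi$ if $W_{t-1}=0$ or if $\pi$ cannot reach $s_t$.*

*(ii) $W(x)<0$ on some trajectory of $\pi$. Then, for some return with values in $\{0,1\}$, the objective exceeds the gain of every policy.*

The policy (3) follows the direction of the candidate with a step that depends on the history. It stores $e_1,\dots,e_r$ and needs no knowledge of the workers or the reward.

At order two, the identity $2e_2=e_1^2-\|x\|^2$ gives:

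$$T_2(x)=\tfrac12\big(1+e_1(x)\big)^2+\tfrac12\big(1-\|x\|^2\big).\tag{4}$$

Hence $S_2$ is realizable whenever the variation is at most $1$. Applying (4) and the AM–GM inequality to a prefix also bounds the multiplier in (3): for variation $\sigma<1$, we have $|C_t/W_{t-1}|\le(1-\sigma^2)^{-1/2}$.

### 3.2 Sharp Trust Regions

For even $r\ge2$, define:

$$h_r(\kappa)=\int_0^\infty e^{-y}\,y\,(y-r\kappa)^{r-1}\,dy,\qquad b_r=\frac{(r-1)^{r-1}}{r!}.\tag{5}$$

Since $r-1$ is odd, $h_r$ is a strictly decreasing polynomial with $h_r(0)>0$. Let $\kappa_r>0$ be its real root. For example, $\kappa_2=1$, $\kappa_4\approx0.656$ and $\kappa_6\approx0.54$.

**Theorem 3.2 (Signed Bonferroni inequality).** *Let $r\ge2$ be even.*

*(i) For every $N$ and every $x\in\mathbb R^N$ with $\|x\|\le\kappa_r$:*

$$1+e_1(x)+\dots+e_r(x)\ge0.$$

*This fails for every larger radius, even if all $x_t>-1$.*

*(ii) For every $x\in\mathbb R^N$, $T_r(x)\ge-b_r\|x\|^r$.*

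*(iii) The radii decrease strictly with $r$, and they converge to the positive root $\kappa_\infty=0.2784\ldots$ of $\kappa e^{1+\kappa}=1$.*

The extremal vectors raise one ratio sharply and lower many others slightly.

For $\sigma>0$, let $\lambda_r(\sigma)$ be the largest $\lambda\ge0$ such that $\lambda S_r$ is realizable in every problem, of any horizon, for every candidate of variation at most $\sigma$.

**Theorem 3.3 (Sharp trust regions).** *Let $\sigma>0$.*

*(i) Odd orders. If $r$ is odd, then $\lambda_r(\sigma)=0$.*

*(ii) Even orders. If $r$ is even, then $S_r$ is realizable in every problem for every candidate of variation at most $\sigma$ if and only if $\sigma\le\kappa_r$.*

*(iii) Distant candidates. For even $r$:*

$$\lambda_2(\sigma)=\frac2{1+\sigma^2},\qquad \lambda_r(\sigma)\ge\frac1{1+b_r\sigma^r},\qquad\lim_{\sigma\to\infty}b_r\sigma^r\lambda_r(\sigma)=1.$$

Adding the pair term therefore changes what the objective guarantees. A positive value of $S_2$ can always be converted into a true gain at a horizon-free rate, however far the candidate is from $\pi$. This includes the distant plans that IAPO ranks by $S_2$, for which Liu and Xiong use the expansion only as a heuristic. Adding the third-order term destroys the property. Higher even orders restore it, with smaller regions of exactness.

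### 3.3 Sharp Step Sizes

A bounded update with a small step excludes the extremal vectors above, so its threshold is different. Let $\eta_r(N)$ be the largest $\eta\in[0,1]$ such that $S_r$ is realizable for every update (2) with step $\eta$, in every problem with $N$ decisions.

Let $\mathrm{He}_m$ be the Hermite polynomials, defined by $e^{yz-z^2/2}=\sum_m\mathrm{He}_m(y)z^m/m!$. Put:

$$E_r(z)=\sum_{m=0}^r\frac{z^m}{m!},\qquad H_{r,\theta}(y)=\sum_{m=0}^r\frac{\theta^m}{m!}\mathrm{He}_m(y),\qquad\theta_r=\sup\{\theta\ge0:H_{r,\theta}\ge0\text{ on }\mathbb R\}.$$

**Theorem 3.4 (Sharp step sizes).**

*(i) For odd $r$, $N\eta_r(N)\to z_r$ as $N\to\infty$, where $-z_r$ is the real zero of $E_r$.*

*(ii) For even $r$, $\eta_r(N)\ge\kappa_r/\sqrt N$ for every $N$, and $\sqrt N\eta_r(N)\to\theta_r$. In particular, $\theta_2=1$.*

*(iii) Let $c_*=0.1599\ldots$ solve $\log c+\frac32+2c+\frac{c^2}2=0$. Then $\theta_r\ge c_*\sqrt r$ for every even $r$, and $\theta_r/\sqrt r\to c_*$ along even $r$.*

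Workers may be unable to see the running sums in (3). For bounded updates they do not need them.

**Proposition 3.5 (Realization by shared signs).** *Suppose that $W\ge0$ on $\{-1,1\}^N$. Before the episode, draw $\varepsilon\in\{-1,1\}^N$ with probability $2^{-N}W(\varepsilon)$. At decision $t$, play $\pi(a\mid s)(1+\varepsilon_tu(s,a))$. The expected gain is exactly $\sum_mw_m\mu_m$.*

Taking $w_m=\eta^m$ with $\eta\le\eta_r(N)$ gives the gain $S_r$. Each agent uses only its original observation, the decision index and the shared seed. In particular, some fixed sign pattern gains at least $S_r$.

### 3.4 Exact Improvement and Certified Selection

Fix a score $f$. For an angle $\phi$, let $\pi^\phi$ be the policy (3) for the candidate (2) with $\eta=1$ and the weights:

$$w_1=\frac{\sin\phi}{\sqrt N},\qquad w_2=\frac{1-\cos\phi}N.\tag{6}$$

**Theorem 3.6 (Exact second-order improvement).**

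*(i) Every $\pi^\phi$ is a valid policy with gain $w_1\mu_1+w_2\mu_2$. The best angle gives:*

$$J(\pi^\phi)-J(\pi)=\Gamma:=\frac{\mu_2+\sqrt{\mu_2^2+N\mu_1^2}}N.$$

*(ii) For every $N$ and every $c>1$, there are a problem, a score and a return with $\Gamma>0$ for which no policy gains $c\Gamma$. For even $N$, they can be chosen with $\mu_1=0$.*

*(iii) There are problems with $N=4$, $G\in[0,1]$, $\mu_1=0$ and arbitrarily small $\mu_2>0$ in which every step along $\pm u$ gains at most $16\mu_2^2$, while $\Gamma=\mu_2/2$.*

The value $\Gamma$ involves no reward bound and no higher-order term. When $\mu_1=0<\mu_2$, it equals $2\mu_2/N$. In that case, the guarantee of Liu and Xiong (2026, Theorem 3.6) is of order $\mu_2^3$ for small $\mu_2$. By (iii), no sharper remainder bound for steps along $u$ could close this gap.

Since the gain of every $\pi^\phi$ depends on the same two numbers, the angle can be chosen after validation. Assume $|G|\le\bar G$, and put:

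$$\iota=\log\frac4\delta,\qquad\alpha=\frac1{\bar G}\sqrt{\frac{8\iota}n},\qquad\epsilon_n=2\bar G\sqrt{\frac\iota n},\qquad\psi(z)=\operatorname{sgn}(z)\log\Big(1+|z|+\frac{z^2}2\Big).$$

**Algorithm 1 (Certified update without a remainder).** *Input:* policy $\pi$, fixed score $f$, sample size $n$, level $\delta\in(0,1)$.

1. Draw $n$ fresh trajectories of $\pi$. On each, compute $Y_1=e_1(u)G/\sqrt N$ and $Y_2=e_2(u)G/N$.
2. For $i=1,2$, let $\hat\nu_i$ be the sample mean of $\psi(\alpha Y_i)/\alpha$.
3. Let $\hat\phi$ maximize $\hat\Delta(\phi)=\hat\nu_1\sin\phi+\hat\nu_2(1-\cos\phi)$.
4. Return $\hat\pi=\pi^{\hat\phi}$ if $\hat\Delta(\hat\phi)>\epsilon_n$, and $\hat\pi=\pi$ otherwise.

**Theorem 3.7 (Certified selection).** *With probability at least $1-\delta$:*

$$J(\hat\pi)-J(\pi)\ge\max\Big\{0,\ \Gamma-4\bar G\sqrt{\frac{\log(4/\delta)}n}\Big\}.$$

## 4 Controlled Tasks

We evaluate the constructions exactly on the three controlled tasks of Liu and Xiong. Each has $N$ independent actions $a_t\sim\mathrm{Bern}(p)$ and the direction $u_t=a_t-p$. Write $k=\sum_ta_t$.

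| Task | $N$ | $p$ | Return | Gain of best step along $\pm u$ | $\Gamma$ | Realized $S_2$ at $\eta=1$ |
|---|---|---|---|---|---|---|
| Complementarity | 2 | 1/3 | $3a_1a_2-k$ | 0.148 | 0.148 | 0.148 |
| Redundancy | 2 | 0.2 | $0.3k-a_1a_2$ | 0.010 | **0.013** | 0.006 |
| Evidence threshold | 6 | 0.3 | $\mathbf 1\{k\ge3\}-0.05k$ | 0.356 | 0.150 | **0.423** |

**Evidence threshold.** At $\eta=1$, we have $e_1=k-1.8$ and $\|x\|^2=0.54+0.4k$. Equation (4) gives $T_2=\frac12(k-1)^2+0.05>0$, so Proposition 3.1 realizes the full score $0.423$. IAPO's order-two certificate rejects this step at every sample size. The value $\Gamma$ is smaller here because the weights (6) must be valid in every problem.

**The step grid of IAPO.** The language-model experiments of Liu and Xiong use $N\le5$ and $\eta\in\{\frac14,\frac12,1\}$. At a vertex of $[-\frac12,\frac12]^5$, we have $|1+e_1|\ge\frac12$ and $\|x\|^2=\frac54$, so $T_2\ge0$. As $T_2$ is affine in each coordinate, it is nonnegative on the whole cube. The two smaller steps are therefore exactly realizable, although they are charged remainders of up to $0.1768$. At $\eta=1$, Theorem 3.3(iii) realizes one third of the score.

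**Scope.** The realizing policy needs running sums or shared signs, so it generally lies outside the original parametric class. We have run no language-model experiments. For even $r\ge4$, we determine where $\lambda_r(\sigma)$ crosses $1$ and how it decays, but not its value at every $\sigma$.

## References

- R. R. Bahadur. A representation of the joint distribution of responses to $n$ dichotomous items. In *Studies in Item Analysis and Prediction*, 1961.
- D. E. Barton and K. E. Dennis. The conditions under which Gram–Charlier and Edgeworth curves are positive definite and unimodal. *Biometrika*, 39, 1952.
- M. J. Bremner, A. Montanaro and D. J. Shepherd. Achieving quantum supremacy with sparse and noisy commuting quantum computations. *Quantum*, 1, 2017.
- O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 48, 2012.
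- P. Gopalan and A. Yehudayoff. Inequalities and tail bounds for elementary symmetric polynomial with applications. arXiv:1402.3543, 2014.
- Y. Han and J. Niles-Weed. Elementary symmetric polynomial inequalities for centered vectors and matrices. arXiv:2607.23836, 2026.
- D. B. Hunter. The positive-definiteness of the complete symmetric functions of even order. *Math. Proc. Cambridge Philos. Soc.*, 82, 1977.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- Y. Li et al. Trust region masking for long-horizon LLM reinforcement learning. arXiv:2512.23075, 2025.
- K. Liu and G. Xiong. Learning multi-agent orchestration: higher-order interactions in policy improvement. arXiv:2611.07495, 2026.
- R. Mao et al. Beyond uniform token-level trust region in LLM reinforcement learning. arXiv:2606.10968, 2026.
- P. Qi et al. Rethinking the trust region in LLM reinforcement learning. arXiv:2602.04879, 2026.
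- C. Riener. Symmetric semi-algebraic sets and non-negativity of symmetric polynomials. arXiv:1409.0699, 2014.
- J. Schulman et al. Trust region policy optimization. *ICML*, 2015.
- G. Szegő. Über eine Eigenschaft der Exponentialreihe. *Sitzungsber. Berl. Math. Ges.*, 23, 1924.
- G. Szegő. *Orthogonal Polynomials*, 4th edition. American Mathematical Society, 1975.
- Y. Tang, M. Valko and R. Munos. Taylor expansion policy optimization. *ICML*, 2020.
- T. Tao. A Maclaurin type inequality. arXiv:2310.05328, 2023.
- V. Timofte. On the positivity of symmetric polynomial functions. Part I. *J. Math. Anal. Appl.*, 284, 2003.
- D. Yoon et al. Multi-step likelihood-ratio correction for reinforcement learning with verifiable rewards. arXiv:2605.20865, 2026.

## A Proofs of Propositions 3.1 and 3.5 (Realization)

### A.1 The Two Constructions

*Proof of Proposition 3.1.* Splitting each $e_m$ according to whether a term contains $x_t$ gives $W_t=W_{t-1}+x_tC_t$. Both $W_{t-1}$ and $C_t$ are functions of $s_t$, and $\mathbb E_\pi[x_t\mid s_t]=0$. Hence $W_t$ is a martingale under $\pi$:

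$$W_t=\mathbb E_\pi[W_N\mid s_t,a_t],\qquad\mathbb E_\pi[W_t\mid s_t]=W_{t-1},\qquad\mathbb E_\pi[W_N]=1.$$

For (i), the first identity gives $W_t\ge0$ on trajectories of $\pi$. If $W_{t-1}>0$, then (3) reads $\tilde\pi(a_t\mid s_t)=\pi(a_t\mid s_t)W_t/W_{t-1}$. This is nonnegative and sums to one. If $W_{t-1}=0$, the second identity forces $W_t=0$. In both cases:

$$\tilde\pi(a_t\mid s_t)\,W_{t-1}=\pi(a_t\mid s_t)\,W_t.$$

The two policies share the transition kernel, and $\tilde\pi$ stays in the support of $\pi$. Induction on $t$ gives $\Pr_{\tilde\pi}(\tau)=W_N\Pr_\pi(\tau)$. Therefore:

$$J(\tilde\pi)-J(\pi)=\mathbb E_\pi[(W_N-1)G]=\sum_mw_mJ^{(m)}.$$

For (ii), let $\tau^0$ have probability $P^0>0$ and $W_N(\tau^0)<0$. Take $G=\mathbf 1\{\tau\ne\tau^0\}$. No policy gains more than $1-J(\pi)=P^0$. Since $\mathbb E_\pi[W_N-1]=0$, the objective equals $(1-W_N(\tau^0))P^0>P^0$. ∎

*Proof of Proposition 3.5.* Every nonconstant monomial of $W$ averages to zero over $\{-1,1\}^N$, so the stated probabilities sum to one. Each sign pattern defines a policy because $|u|\le1$ and $u$ is centered. The likelihood ratio of the mixture with respect to $\pi$ is:

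$$2^{-N}\sum_\varepsilon W(\varepsilon)\prod_t(1+\varepsilon_tu_t)=W(u),$$

since the monomials $\prod_{t\in I}\varepsilon_t$ are orthonormal. The gain is $\mathbb E_\pi[(W(u)-1)G]=\sum_mw_m\mu_m$. ∎

### A.2 Every Vector Occurs on a Trajectory

**Lemma A.1 (Chain problems).** *Let $x^0\in(-1,\infty)^N$. Some problem and candidate have a trajectory $\tau^0$ of $\pi$ with $x=x^0$, and satisfy $|x_t|\le|x_t^0|$ on every trajectory. If $\max_t|x_t^0|<\eta\le1$, the candidate can be a bounded update with step $\eta$.*

*Proof.* At each decision, $\pi$ continues with probability $p\in(0,\frac12]$ and otherwise stops. The candidate continues with probability $p(1+x_t^0)$, which lies in $(0,1)$ for small $p$. The ratio change is $x_t^0$ for continuing, $-px_t^0/(1-p)$ for stopping, and $0$ afterwards. Let $\tau^0$ always continue.

For the last claim, use the score:

$$f(s_t,\text{continue})=-f(s_t,\text{stop})=\frac{x_t^0}{\eta(1-p)}.$$

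It lies in $[-1,1]$ for small $p$, and it gives $\eta u(s_t,\text{continue})=x_t^0$. ∎

## B Proof of Theorem 3.2 (Signed Bonferroni Inequality)

We replace the $N$ coordinates by the $r$ roots of a polynomial, reduce to two distinct roots, and compare their multiplicities.

The first two reductions adapt classical tools. Lemma B.1 uses the Hermite–Poulain argument, a relative of the device behind Newton's inequalities (see Tao, 2023, Lemma 2.1). Lemma B.2 is an elementary relative of the degree principles of Timofte (2003) and Riener (2014). We prove both.

### B.1 From Coordinates to Roots

**Lemma B.1 (Root representation).** *For $r\ge2$ and $x\in\mathbb R^N$, there are real numbers $\zeta_1,\dots,\zeta_r$, with mean $\bar\zeta$, such that:*

$$r!\,T_r(x)=\int_0^\infty e^{-y}\prod_{i=1}^r(y-\zeta_i)\,dy,\qquad\sum_{i=1}^r(\zeta_i-\bar\zeta)^2=r(r-1)\|x\|^2.\tag{7}$$

*Proof.* Let $D=d/dy$, and define the monic polynomial:

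$$A(y)=\prod_{t=1}^N(1+x_tD)\,y^r=\sum_{m=0}^re_m(x)\frac{r!}{(r-m)!}\,y^{r-m}.$$

Suppose that a real polynomial $q$ of degree $r$ has only real roots, and let $c\ne0$ be real. By Rolle's theorem, $q+cq'=ce^{-y/c}(e^{y/c}q)'$ has at least $r-1$ real roots, counted with multiplicity. Its last root is then real too. By induction, $A$ has real roots $\zeta_1,\dots,\zeta_r$.

Since $\int_0^\infty e^{-y}y^{r-m}dy=(r-m)!$, the first identity follows. Comparing coefficients gives $e_1(\zeta)=-re_1(x)$ and $e_2(\zeta)=r(r-1)e_2(x)$. Hence:

$$\sum_i(\zeta_i-\bar\zeta)^2=\frac{r-1}r\,e_1(\zeta)^2-2e_2(\zeta)=r(r-1)\big(e_1(x)^2-2e_2(x)\big)=r(r-1)\|x\|^2.\qquad∎$$

**Lemma B.2 (Two values suffice).** *Let $F:\mathbb R^r\to\mathbb R$ be symmetric and affine in each variable. On a nonempty set defined by fixing $\sum_i\zeta_i$ and $\sum_i\zeta_i^2$, $F$ has a minimizer with at most two distinct coordinates.*

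*Proof.* The set is compact. Among the minimizers, choose one that maximizes $\sum_i\zeta_i^3$. Suppose that three of its coordinates are distinct, and hold the others fixed.

The monic cubic with these three roots has simple real roots, so they stay real when its constant term moves slightly in either direction. This motion changes $e_3$ of the triple and preserves its $e_1$ and $e_2$. It therefore stays in the set.

As a symmetric multi-affine function of the triple, $F$ is an affine combination of $e_1,e_2,e_3$. It is thus affine in $e_3$ along the motion and has an interior minimum, so it is constant. But the sum of cubes of the triple is $e_1^3-3e_1e_2+3e_3$, which increases in one direction. This contradicts the choice of the minimizer. ∎

### B.2 Comparing Multiplicities

**Lemma B.3 (A simple lower root is worst).** *Let $j,k\ge1$ be odd with $j+k=r$, and let $d\ge0$. Then:*

$$\int_0^\infty e^{-y}y^j(y-d)^k\,dy\ge h_r(d/r).$$

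*Proof.* The integral equals $P_j-M_j$, where:

$$P_j=\int_d^\infty e^{-y}y^j(y-d)^{r-j}dy,\qquad M_j=\int_0^de^{-y}y^j(d-y)^{r-j}dy.$$

Since $y\ge y-d$, we have $P_j\ge P_1$. For each $y\in(0,d)$, the integrand of $M_j$ is an exponential function of $j$. Hence $M_j$ is convex in $j$, and $M_j\le\max\{M_1,M_{r-1}\}$. Pairing $y$ with $d-y$ gives:

$$M_1-M_{r-1}=\int_0^{d/2}\big(e^{-y}-e^{-(d-y)}\big)\,y(d-y)\,\big((d-y)^{r-2}-y^{r-2}\big)\,dy\ge0.$$

Thus $P_j-M_j\ge P_1-M_1=h_r(d/r)$. ∎

### B.3 The Extremal Vectors

For $\sigma>0$, let $\underline T_r(\sigma)$ be the infimum of $T_r(x)$ over all $N$ and all $x\in(-1,\infty)^N$ with $\|x\|\le\sigma$. We use the identity:

$$E_m(z)=\frac1{m!}\int_0^\infty e^{-y}(y+z)^m\,dy,\tag{8}$$

which follows from the binomial theorem.

**Lemma B.4 (One large change and many small ones).** *For $r\ge1$ and $\sigma,c>0$:*

$$\underline T_r(\sigma)\le E_r(-c)+\sigma E_{r-1}(-c)=\frac1{r!}\int_0^\infty e^{-y}(y-c)^{r-1}(y-c+r\sigma)\,dy.$$

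*Proof.* Fix $\sigma'\in(0,\sigma)$, and let $x=(\sigma',-c/n,\dots,-c/n)$ have $n$ negative entries. For large $n$, all entries exceed $-1$ and $\|x\|^2=\sigma'^2+c^2/n\le\sigma^2$. For $m\ge1$:

$$e_m(x)=\binom nm\Big(-\frac cn\Big)^m+\sigma'\binom n{m-1}\Big(-\frac cn\Big)^{m-1}\longrightarrow\frac{(-c)^m}{m!}+\sigma'\frac{(-c)^{m-1}}{(m-1)!}.$$

Summing over $m\le r$ and letting $\sigma'\to\sigma$ gives the inequality. The equality is (8). ∎

### B.4 The Inequality and Its Constants

*Proof of Theorem 3.2.* The integral in (7) is symmetric and multi-affine in $\zeta$. By Lemmas B.1 and B.2, there are $a\in\mathbb R$, $d\ge0$ and integers $j,k\ge1$ with $j+k=r$ such that:

$$r!\,T_r(x)\ge\int_0^\infty e^{-y}(y-a)^j(y-a-d)^k\,dy,\qquad\frac{jk}r\,d^2=r(r-1)\|x\|^2.\tag{9}$$

Since $jk\ge r-1$, we have $d\le r\|x\|$. As $r$ is even, $j$ and $k$ have the same parity. If both are even, the integral is nonnegative and both inequalities hold. Assume from now on that both are odd.

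For (i), the integral in (9) equals:

$$e^{-a}\int_{-a}^\infty e^{-y}y^j(y-d)^k\,dy.$$

The last integrand is negative on $(0,d)$ and nonnegative elsewhere. If $-a\ge d$, the integral is nonnegative. Otherwise:

$$\int_{-a}^\infty e^{-y}y^j(y-d)^kdy\overset{(a)}{\ge}\int_0^\infty e^{-y}y^j(y-d)^kdy\overset{(b)}{\ge}h_r(d/r)\overset{(c)}{\ge}0.$$

Here (a) holds because moving the lower limit to $0$ removes a positive part or adds a negative part. Step (b) is Lemma B.3, and (c) uses $d/r\le\|x\|\le\kappa_r$.

If $\sigma>\kappa_r$, Lemma B.4 with $c=r\sigma$ gives $\underline T_r(\sigma)\le h_r(\sigma)/r!<0$. This proves sharpness.

For (ii), the minimum over $\mathbb R$ of the polynomial in (9) is $-(d/r)^rj^jk^k$. The function $j\log j+(r-j)\log(r-j)$ is convex on $[1,r-1]$, so $j^jk^k\le(r-1)^{r-1}$. Hence $r!\,T_r(x)\ge-(r-1)^{r-1}\|x\|^r$.

For (iii), fix $\kappa>0$ and let $g(v)=|v-1|e^{-\kappa v}$. Substituting $y=r\kappa v$ in (5) shows that $h_r(\kappa)$ has the sign of:

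$$I_r=\int_0^\infty\frac v{v-1}\,g(v)^r\,dv.$$

We have $g'/g=(1+\kappa-\kappa v)/(v-1)$. With $q=e^{-1-\kappa}/\kappa$, the function $g$ maps the intervals $(0,1)$, $(1,1+1/\kappa)$ and $(1+1/\kappa,\infty)$ monotonically onto $(0,1)$, $(0,q)$ and $(0,q)$. Substituting $z=g(v)$ on each interval gives:

$$I_r=\int_0^\infty z^{r-1}\omega(z)\,dz,\qquad\omega(z)=\sum_{v>0:\,g(v)=z}\frac{\operatorname{sgn}(v-1)\,v}{|1+\kappa-\kappa v|}.$$

The function $\omega$ does not depend on $r$. The three intervals contribute, respectively, a term in $(-1,0)$, a term greater than $1$, and a positive term. Hence $\omega>0$ on $(0,q)$, $\omega<0$ on $(q,1)$ if $q<1$, and $\omega=0$ above $\max\{q,1\}$.

If $\kappa\le\kappa_\infty$, then $q\ge1$ and $I_r>0$. Thus $\kappa_r>\kappa_\infty$.

If $\kappa>\kappa_\infty$, then $q<1$, and the sign pattern of $\omega$ shows that:

$$q^{-r}I_r=\int_0^1(z/q)^r\,\omega(z)\,\frac{dz}z$$

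decreases strictly in $r$ and tends to $-\infty$. Taking $\kappa=\kappa_r$ gives $h_{r+2}(\kappa_r)<0$, so $\kappa_{r+2}<\kappa_r$. Taking any $\kappa>\kappa_\infty$ gives $\kappa_r<\kappa$ for large $r$. ∎

**Remark B.5 (Relation to the exponential series).** The limit $\kappa_\infty$ is the constant of Szegő (1924): the real zero $-z_r$ of an odd partial sum $E_r$ satisfies $z_r/r\to\kappa_\infty$. We do not use this fact.

## C Proof of Theorem 3.3 (Sharp Trust Regions)

*Proof.* The objective $\lambda S_r$ corresponds to $W=1+\lambda(T_r-1)$. A candidate of variation at most $\sigma$ has $T_r(x)\ge\underline T_r(\sigma)$ on every trajectory. Entries equal to $-1$ are covered by scaling $x$ toward zero and using continuity. Conversely, Lemma A.1 places every vector in the definition of $\underline T_r(\sigma)$ on a trajectory of such a candidate.

By Proposition 3.1, for $\lambda>0$ the objective $\lambda S_r$ is always realizable if and only if $1+\lambda(\underline T_r(\sigma)-1)\ge0$. A vector with a single negative entry shows that $\underline T_r(\sigma)<1$. Therefore:

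$$\lambda_r(\sigma)=\frac1{1-\underline T_r(\sigma)},\tag{10}$$

with the value $0$ if the infimum is $-\infty$.

For (i), let $c\to\infty$ in Lemma B.4. The leading term is $-c^r/r!$, so $\underline T_r(\sigma)=-\infty$.

For (ii), the condition at $\lambda=1$ is $\underline T_r(\sigma)\ge0$. By Theorem 3.2(i), it holds exactly when $\sigma\le\kappa_r$.

For (iii), equation (4) gives $\underline T_2(\sigma)\ge(1-\sigma^2)/2$. Lemma B.4 with $c=1+\sigma$ gives the reverse inequality. For general even $r$, Theorem 3.2(ii) and Lemma B.4 with $c=(r-1)\sigma$ give:

$$-b_r\sigma^r\le\underline T_r(\sigma)\le-b_r\sigma^r+O(\sigma^{r-1}),$$

where the upper bound is for $\sigma\to\infty$. All three claims now follow from (10). ∎

## D Proof of Theorem 3.4 (Sharp Step Sizes)

By Proposition 3.1, Lemma A.1 and continuity, $\eta_r(N)$ is the largest $\eta\le1$ with $T_r\ge0$ on $[-\eta,\eta]^N$. Since $T_r$ is multi-affine, its minimum on this cube is attained at a vertex.

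We use the following standard facts about Hermite polynomials (Szegő, 1975, Sections 5.5, 6.31 and 6.32, after rescaling).

- **(H1)** $\mathrm{He}_{m+1}=y\,\mathrm{He}_m-m\,\mathrm{He}_{m-1}$ and $\mathrm{He}_m'=m\,\mathrm{He}_{m-1}$. For even $r$, $|\mathrm{He}_r(0)|=r!/(2^{r/2}(r/2)!)$.
- **(H2)** The function $v=e^{-y^2/4}\mathrm{He}_r$ solves $v''+(r+\frac12-\frac{y^2}4)v=0$.
- **(H3)** The zeros of $\mathrm{He}_r$ are simple and lie in $(-2\sqrt r,2\sqrt r)$. The smallest zero $y_r$ satisfies $y_r/\sqrt r\to-2$.

### D.1 Long Horizons

*Proof of (i).* Let $x\in[-c/N,c/N]^N$. The difference $e_1(x)^m-m!\,e_m(x)$ is a sum over at most $\binom m2N^{m-1}$ index tuples with a repetition. Its absolute value is therefore at most $\binom m2c^m/N$. Hence, uniformly on the cube:

$$T_r(x)=E_r(e_1(x))+O(1/N).$$

For odd $r$, equation (8) gives $E_r'=E_{r-1}>0$. The minimum of $T_r$ on the cube thus tends to $E_r(-c)$. This is positive for $c<z_r$ and negative for $c>z_r$. ∎

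*Proof of (ii).* On the cube, $\|x\|\le\eta\sqrt N$, so Theorem 3.2 gives the first claim.

For $\varepsilon\in\{-1,1\}^N$, the relations $\varepsilon_t^2=1$ give:

$$e_1(\varepsilon)\,e_m(\varepsilon)=(m+1)\,e_{m+1}(\varepsilon)+(N-m+1)\,e_{m-1}(\varepsilon).$$

By induction and (H1), $N^{-m/2}e_m(\varepsilon)$ is a polynomial of degree $m$ in $y=e_1(\varepsilon)/\sqrt N$, whose coefficients converge to those of $\mathrm{He}_m(y)/m!$. Thus $T_r(\theta\varepsilon/\sqrt N)$ is a polynomial of degree $r$ in $y$ that converges coefficientwise to $H_{r,\theta}$.

The number $\theta_r$ is finite because $\mathrm{He}_r$ takes negative values. If $\theta>\theta_r$, then $H_{r,\theta}(y^0)<0$ for some $y^0$. Vertices with $y\to y^0$ show that $\eta_r(N)<\theta/\sqrt N$ for large $N$.

If $0<\theta<\theta_r$, choose $\theta'>\theta$ with $H_{r,\theta'}\ge0$, and let $\rho=\theta/\theta'$. For a standard normal $Z$, the generating function gives $\mathbb E\,\mathrm{He}_m(\rho y+\sqrt{1-\rho^2}Z)=\rho^m\mathrm{He}_m(y)$. Hence:

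$$H_{r,\theta}(y)=\mathbb E\,H_{r,\theta'}\big(\rho y+\sqrt{1-\rho^2}\,Z\big)>0.$$

A strictly positive polynomial of even degree $r$ is bounded below by a positive multiple of $1+y^r$. It therefore stays positive under small changes of its coefficients, and $\eta_r(N)\ge\theta/\sqrt N$ for large $N$.

Finally, $H_{2,\theta}(y)=\frac12(1+\theta y)^2+\frac12(1-\theta^2)$, so $\theta_2=1$. ∎

### D.2 High Orders

*Proof of (iii).* Let $\theta=c\sqrt r$, and put:

$$L(c)=\log c+\tfrac32+2c+\tfrac{c^2}2,\qquad p_m=\frac{\theta^m}{m!}\mathrm{He}_m(y).$$

The function $L$ is strictly increasing and vanishes at $c_*<\frac15$. The generating function gives:

$$H_{r,\theta}(y)=e^{\theta y-\theta^2/2}-\sum_{m>r}p_m.\tag{11}$$

**Lower bound.** Take $c=c_*$. On the circle $|z|=\sqrt r$:

$$\operatorname{Re}\Big(yz-\frac{z^2}2\Big)=y\operatorname{Re}z-(\operatorname{Re}z)^2+\frac r2\le\frac{y^2}4+\frac r2.$$

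Cauchy's estimate gives $|p_m|\le c^me^{y^2/4+r/2}$. For $|y|\le2\sqrt r$, it follows that:

$$e^{-\theta y+\theta^2/2}\sum_{m>r}|p_m|\le\frac c{1-c}\,e^{rL(c)}<1.$$

By (11), $H_{r,\theta}>0$ on this interval.

Outside the interval, (H1) and (H3) give $(e^{-\theta y}H_{r,\theta})'=-\theta e^{-\theta y}p_r<0$. The function $e^{-\theta y}H_{r,\theta}$ is positive at $-2\sqrt r$ and tends to $0$ at $+\infty$. It is therefore positive on both remaining half-lines, and $\theta_r\ge c_*\sqrt r$.

**Upper bound.** Fix $c\in(c_*,\frac15]$ and take $y=y_r$, so that $p_r=0$. By (H1):

$$(m+1)\,p_{m+1}=\theta y\,p_m-\theta^2p_{m-1}.\tag{12}$$

At $m=r$, this gives $p_{r+1}=-\theta^{r+1}\mathrm{He}_r'(y_r)/(r+1)!$. This is positive, since a monic polynomial of even degree decreases through its smallest simple zero.

For $m>r$, (12) and (H3) give $|p_{m+1}|\le2c|p_m|+c^2|p_{m-1}|$. Let $\Sigma=\sum_{m\ge r+2}|p_m|$, which is finite. Summing over $m>r$ and using $p_r=0$:

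$$\Sigma\le(2c+c^2)(p_{r+1}+\Sigma)\le\tfrac{11}{25}(p_{r+1}+\Sigma).$$

Hence $\Sigma\le\frac{11}{14}p_{r+1}$, and (11) yields:

$$H_{r,\theta}(y_r)\le e^{\theta y_r-\theta^2/2}-\tfrac3{14}\,p_{r+1}.\tag{13}$$

To bound $p_{r+1}$ from below, we use Sonin's argument. Let $v$ be as in (H2) and let $Q=r+\frac12-\frac{y^2}4$, which is at least $\frac12$ on $[y_r,0]$. On this interval:

$$\Big(v^2+\frac{v'^2}Q\Big)'=\frac{y\,v'^2}{2Q^2}\le0.$$

Since $v(y_r)=0$, we obtain $v'(y_r)^2\ge\frac12v(0)^2$. Equivalently, $|\mathrm{He}_r'(y_r)|\ge e^{y_r^2/4}|\mathrm{He}_r(0)|/\sqrt2$. By (H1), (H3) and Stirling's formula:

$$p_{r+1}\ge e^{r(\log c+3/2)+o(r)},\qquad e^{\theta y_r-\theta^2/2}=e^{-r(2c+c^2/2)+o(r)}.$$

As $L(c)>0$, the right side of (13) is negative for large even $r$. Section D.1 showed that $H_{r,\theta}>0$ for $0<\theta<\theta_r$, so $\theta_r\le c\sqrt r$. Letting $c\downarrow c_*$ completes the proof. ∎

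## E Proofs for the Algorithm

### E.1 Exact Improvement

*Proof of Theorem 3.6.* For (i), the weights (6) and the identity $2e_2=e_1^2-\|u\|^2$ give:

$$W(u)=\Big(\cos\frac\phi2+\frac{e_1(u)}{\sqrt N}\sin\frac\phi2\Big)^2+\Big(1-\frac{\|u\|^2}N\Big)\sin^2\frac\phi2.$$

This is nonnegative because $|u_t|\le1$. By Proposition 3.1, $\pi^\phi$ is a policy with gain:

$$\Delta(\phi)=\frac{\mu_1}{\sqrt N}\sin\phi+\frac{\mu_2}N(1-\cos\phi).\tag{14}$$

The maximum over $\phi$ is $\mu_2/N+\sqrt{\mu_1^2/N+\mu_2^2/N^2}=\Gamma$.

For (ii), fix $\varepsilon\in\{-1,1\}^N$ and let $\ell=\sum_t\varepsilon_t$. Use the chain of Lemma A.1 with $f(s_t,\text{continue})=-f(s_t,\text{stop})=\varepsilon_t$, and take $G=\mathbf 1\{\tau\ne\tau^0\}$. The trajectory $\tau^0$ has probability $P^0=p^N$ and $u=(1-p)\varepsilon$. Since $\mathbb E_\pi[e_m(u)]=0$ for $m\ge1$:

$$\mu_1=-P^0(1-p)\,\ell,\qquad\mu_2=P^0(1-p)^2\,\frac{N-\ell^2}2.$$

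As $p\to0$:

$$\frac\Gamma{P^0}\longrightarrow\frac1N\Big(\frac{N-\ell^2}2+\frac{N+\ell^2}2\Big)=1.$$

No policy gains more than $P^0$, which is less than $c\Gamma$ for small $p$. For even $N$, choosing $\ell=0$ gives $\mu_1=0$.

For (iii), let the actions $a_1,\dots,a_4$ be independent uniform signs under $\pi$, and let $f(s,a)=a$, so that $u_t=a_t/2$. For $\gamma\in(0,1]$, take:

$$G=\tfrac12+\tfrac14(\gamma a_1a_2-a_1a_2a_3a_4)\in[0,1].$$

Then $\mu_1=0$, $\mu_2=\gamma/16$ and $\Gamma=\mu_2/2$. A step $\eta$ of either sign gives each action the mean $b=\eta/2$. Its gain is $\frac14(\gamma b^2-b^4)\le\gamma^2/16=16\mu_2^2$. ∎

### E.2 Certified Selection

*Proof of Theorem 3.7.* The martingales $e_1(u)$ and $e_2(u)$ have increments $u_t$ and $u_t\sum_{t'<t}u_{t'}$. Since $\mathbb E_\pi[u_t^2\mid s_t]\le\frac14$:

$$\mathbb E_\pi[e_1(u)^2]\le\frac N4,\qquad\mathbb E_\pi[e_2(u)^2]\le\sum_{t=1}^N\frac{t-1}{16}\le\frac{N^2}{32}.$$

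Thus both $Y_i$ have second moment at most $V=\bar G^2/4$. Their means are $\nu_1=\mu_1/\sqrt N$ and $\nu_2=\mu_2/N$.

We follow the argument of Catoni (2012). Since $(1+z+z^2/2)(1-z+z^2/2)\ge1$, we have $e^{\pm\psi(z)}\le1\pm z+z^2/2$ for every real $z$. Hence:

$$\mathbb E_\pi\big[e^{\pm\psi(\alpha Y_i)}\big]\le e^{\pm\alpha\nu_i+\alpha^2V/2}.$$

Apply Markov's inequality to the product over the $n$ trajectories, for both signs and both values of $i$. With probability at least $1-4e^{-\iota}=1-\delta$:

$$|\hat\nu_i-\nu_i|\le\frac{\alpha V}2+\frac\iota{n\alpha}=\bar G\sqrt{\frac\iota{2n}},\qquad i=1,2.$$

Since $|\sin\phi|+1-\cos\phi\le1+\sqrt2$, equation (14) gives $|\hat\Delta(\phi)-\Delta(\phi)|\le\epsilon_n$ for every $\phi$ on this event. In particular, $\hat\Delta(\hat\phi)\ge\Gamma-\epsilon_n$.

If the algorithm updates, its gain is at least $\hat\Delta(\hat\phi)-\epsilon_n$, which is positive and at least $\Gamma-2\epsilon_n$. If it does not update, its gain is $0$ and $\Gamma\le2\epsilon_n$. In both cases the gain is at least $\max\{0,\Gamma-2\epsilon_n\}$. ∎
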